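# The Price of Uncertainty in Online Microgrid Scheduling with Start-Up Costs and Nested Demand Charges

Claude

*Autonomous unpublished manuscript*

## Abstract

A microgrid must decide which generators to run and how much electricity to buy without knowing future demand. Optimal competitive ratios are known for start-up costs without a peak charge, and for a peak charge without start-up costs. We treat the two together, for every known tariff built from monotone submodular charges by sums and maxima. We assume fast-responding generators, nonnegative prices, and dispatch in integer units.

For fleets with $K$ generator types and submodular tariffs, the optimal deterministic competitive ratio is exactly $2K+1$ in the worst case, and one ordinary peak charge already forces this value. For tariffs that combine $S$ submodular charges through $d$ levels of maxima, the worst-case optimal ratio is $\Theta\big((\log S/\log\log S)^d\big)$ for fixed $K$ and $d$, with or without randomization. For growing $d\le\log S$ it is $(2+\frac{\log S}{d})^{\Theta(d)}$, so it becomes polynomial at logarithmic depth. The lower bounds for nested tariffs use one generator, no start-up cost, a constant generation price, and a zero spot price. All upper bounds come from one deterministic scheme.

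## 1. Introduction

A microgrid serves its net demand from local generators and the external grid. Renewable generation makes this demand hard to predict, so the operator must schedule online. The best achievable competitive ratio is called the *price of uncertainty*.

Zhang, Hajiesmaili, Cai, Chen and Zhu [1] determined this price for fast-responding generators when the bill consists of a volume charge and one peak charge. It is $2-\beta$ for deterministic algorithms and $e/(e-1+\beta)$ for randomized ones, where $\beta$ is the ratio of the minimum spot price to the generation price. Their method splits the demand into layers and solves a rent-or-buy problem in each. Two features of microgrid operation lie outside that method.

▷ **Start-up costs.** Generators must be committed before they are dispatched. Lu et al. [2] solved this problem for identical generators without a peak charge. With both costs present, the layers interact: raising the peak changes which part of the demand each generator serves.

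▷ **Compound tariffs.** A bill may contain time-of-use demand charges, tiered prices and ratchets. It may also charge the greater of several amounts, each of which is itself a sum. This happens even for an ordinary demand charge when the meter averages over several dispatch slots. Such a bill need not decompose into layers.

We determine the price of uncertainty with both features present. The model, given in Sec. 2, has fast-responding generators, nonnegative prices, integer dispatch, and a tariff known in advance. Our contributions are as follows.

▷ In Sec. 3, we give a deterministic $(2K+1)$-competitive algorithm for $K$ generator types and any monotone submodular tariff. We prove a matching lower bound with one peak charge and constant prices. For identical generators the ratio is $3$, which is also the worst-case ratio without any peak charge [2].

▷ In Sec. 4, we consider tariffs that combine $S$ submodular charges through $d$ levels of maxima. For fixed $K$ and $d$, the worst-case price of uncertainty is $\Theta((\log S/\log\log S)^d)$, and randomization does not change this order. When the depth grows with $S$, we determine the price up to a constant in the exponent. These lower bounds take $\beta=0$.

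▷ In Sec. 4.4, we apply the results to a demand charge on $m$ metering intervals of $w$ slots each. For fixed $K$ and time-varying generation prices, its worst-case price of uncertainty is $\Theta(\min\{w,\log m/\log\log m\})$.

Thus any number of peak charges can be added together at a bounded price of uncertainty, whereas each level at which a maximum is taken over sums can cost an almost logarithmic factor.

## 2. Problem Formulation

Time consists of slots $1,\dots,T$. Logarithms are to base 2 unless a base is shown.

| Notation | Definition |
|---|---|
| $e(t)$ | Net demand |
| $v(t)$, $p_e(t)$ | Grid import and spot price |
| $N_i$, $L_i$ | Number of type-$i$ generators and capacity of each |
| $y_i(t)$, $u_i(t)$ | Number of type-$i$ generators that are on, and their total output |
| $\sigma_i$, $c_i(t)$, $p_i(t)$ | Start-up cost, running cost per slot, and cost per unit generated |
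| $B$, $d$, $S$ | Tariff, its depth, and its size |

**Demand and local generation.** There are $K\ge1$ generator types. Demands and capacities are integers, and all costs are nonnegative. There are no ramping limits or minimum up and down times.

**Tariffs.** A tariff is a nondecreasing function $B:\mathbb Z_+^T\to\mathbb R_+$ with $B(0)=0$. It is *submodular* if
$$B(v\vee v')+B(v\wedge v')\le B(v)+B(v'),$$
where $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. Sums of submodular tariffs are submodular. Examples include:

- $\phi(\max_t w_tv(t))$, for nondecreasing $\phi$ with $\phi(0)=0$ and weights $w_t\ge0$, which covers time-of-use, tiered and ratcheted demand charges;
- the sum of the $k$ largest imports;
- a nondecreasing concave charge on total volume.

The maximum of submodular tariffs need not be submodular. For example, $\max\{v(1)+v(2),\,v(3)\}$ violates the inequality at $(1,0,1)$ and $(0,1,1)$.

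A submodular tariff has *depth* 0 and *size* 1. A tariff has depth $d\ge1$ if it is given as
$$B=\sum_a\max_i B_{a,i},$$
where every $B_{a,i}$ has depth $d-1$. Its size is the total size of the $B_{a,i}$, which may depend on overlapping sets of slots. A maximum may have one term, so a tariff of depth $d$ also has every larger depth, with the same size.

**Cost model.** The peak-aware unit commitment problem is
$$
\begin{aligned}
\textbf{PAUC}\quad\min\ \ &B(v)+\sum_tp_e(t)v(t)\\
&+\sum_{i,t}\Big[p_i(t)u_i(t)+c_i(t)y_i(t)+\sigma_i\big(y_i(t)-y_i(t-1)\big)^+\Big]\\
\text{s.t.}\ \ &v(t)+\sum_iu_i(t)\ge e(t),\qquad u_i(t)\le L_iy_i(t),\qquad y_i(t)\le N_i,\\
\text{var.}\ \ &v(t),\,u_i(t),\,y_i(t)\in\mathbb Z_+,
\end{aligned}
$$
with $y_i(0)=0$. The fast-responding problem of [1] has $K=1$, $\sigma_1=c_1=0$ and $B(v)=p_m\max_tv(t)$.

**Price of uncertainty.** A *system* consists of $T$, $B$ and the numbers $N_i,L_i,\sigma_i$, all known in advance. At the start of slot $t$, an online algorithm learns $e(t)$, $p_e(t)$, $p_i(t)$ and $c_i(t)$. It then fixes its decisions for that slot.

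The competitive ratio $\mathbf{CR}$ is the supremum over inputs of the algorithm's expected cost divided by the offline optimum $\mathrm{OPT}$. As in [1], there is no additive constant, and the input does not depend on the algorithm's random choices. We define
$$\mathbf{PoU}_{\rm det}(K,d,S)=\sup_{\text{systems}}\ \inf_{\text{deterministic }\mathcal A}\mathbf{CR}(\mathcal A),$$
where the systems have $K$ types and a tariff of depth $d$ and size at most $S$. We define $\mathbf{PoU}_{\rm ran}$ in the same way for randomized algorithms.

**Remark.** Real-valued dispatch, as allowed in [1], does not change $\mathrm{OPT}$ for the tariff used there. Fix the commitments and replace $v(t)$ by $\lfloor v(t)+\theta\rfloor$, using one uniform $\theta\in[0,1)$ for all slots. The cheapest cost of generating the remainder is piecewise linear in $v(t)$ with integer breakpoints. Feasibility and expected cost are therefore preserved. Our lower bounds also hold against algorithms that use real-valued $u_i$ and $v$.

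## 3. Submodular Tariff Case

We first design a rule for each energy source separately and then combine the rules. Each source accumulates virtual payments and releases a layer of supply when it has received enough.

### 3.1 Layers and Accounts

We divide the *supply* of each source into layers. The *item* $(t,j)$ is the $j$-th unit supplied by that source in slot $t$. For a profile $v$, let
$$\langle v\rangle=\{(t,j):1\le j\le v(t)\}.$$
For a finite set $Z$ of items, let $v_Z(t)$ be the largest $j$ with $(t,j)\in Z$, or 0 if there is none. A tariff $B$ defines the set function $b(Z)=B(v_Z)$, and $b(\langle v\rangle)=B(v)$.

We have $v_{Z\cup Z'}=v_Z\vee v_{Z'}$ and $v_{Z\cap Z'}\le v_Z\wedge v_{Z'}$. Hence $b$ is monotone and submodular when $B$ is submodular. For a tariff of any depth, $b$ is monotone and subadditive, because sums and maxima preserve these two properties.

An *account* is a deterministic procedure with the following interface. A payer requests one item at a time and pays for it continuously. The account may *license* the item at any moment, including immediately, and the item then receives no further payment. The payer may also stop early. Nothing is refunded.

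Let $q(Z)$ be the total paid for items in $Z$, and let $\bar q(Z)$ be the total paid for all other items. Let $Q$ be the total payment and $A$ the set of licensed items.

**Definition.** For $\lambda\ge1$ and $\rho>0$, a $(\lambda,\rho)$*-account* for $b$ satisfies, at all times,
$$b(A)\le\rho\,Q,\tag{1}$$
$$Q\le\lambda\big(b(Z)+\bar q(Z)\big)\quad\text{for every finite }Z.\tag{2}$$

Condition (1) bounds the bill by the payments. Condition (2) will bound the payments by the offline optimum.

Each account below makes finitely many discrete changes while one item receives a bounded payment. Taking $Z$ to be all requested items in (2) then shows that a requested item is licensed after a finite payment. Dividing incoming payments by $\mu>0$ turns a $(\lambda,\rho)$-account for $b$ into one for $\mu b$.

**Lemma 1.** *Every submodular tariff has a $(1,1)$-account.*

*Proof.* Call a set $Z$ of requested items *tight* if $q(Z)=b(Z)$. License the requested item as soon as it belongs to a tight set. This maintains $q(Z)\le b(Z)$ for all sets of requested items, and hence for all finite sets by monotonicity. Condition (2) follows with $\lambda=1$.

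Tight sets stay tight. If $Z$ and $Z'$ are tight, then
$$q(Z\cup Z')=b(Z)+b(Z')-q(Z\cap Z')\ge b(Z)+b(Z')-b(Z\cap Z')\ge b(Z\cup Z').$$
So the union $U$ of all tight sets is tight. It contains $A$, and $b(A)\le b(U)=q(U)\le Q$. ∎

**Lemma 2.** *If monotone functions $b_1,\dots,b_n$ each have a $(\lambda,\rho)$-account, so does their sum.*

*Proof.* Send the payment for an item to the first of the $n$ accounts that has not licensed it. License the item when all of them have. Then $A$ is contained in each of the $n$ licensed sets, and the payments to the $n$ accounts add up to $q$. Summing (1) and (2) over the accounts proves the claim. ∎

The spot cost $Z\mapsto\sum_{(t,j)\in Z}p_e(t)$ has a $(1,1)$-account that needs no future prices: license $(t,j)$ once it has received $p_e(t)$. We combine it with an account for the tariff by Lemma 2 and call the result the *grid account*.

### 3.2 An Account for a Generator Type

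Fix a type and omit its index. Its items are $(t,j)$ with $j\le NL$, and item $(t,j)$ belongs to generator $\lceil j/L\rceil$. Items of slot $t$ are requested only during slot $t$. Each generator has a *reserve* $\zeta$, initially 0. In slot $t$ the account proceeds as follows.

1. Subtract $c(t)$ from every reserve.
2. Use the first $p(t)$ paid for an item to cover its energy. Deposit further payments in its generator's reserve. License the item as soon as its energy is covered and that reserve equals $\sigma$.
3. After all requests of the slot, a generator is on if one of its items was licensed in this slot. It is also on if it was on in slot $t-1$ and its reserve is nonnegative. Otherwise it is off.
4. Reset negative reserves to 0.

**Lemma 3.** *(a) The cost of these commitments and of generating all licensed items is at most twice the total payment. (b) For every feasible schedule $(u^*,y^*)$ of this type, $q(\langle u^*\rangle)$ is at most the cost of that schedule.*

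*Proof.* Fix a generator. Let $\delta(t)$ be its deposit in slot $t$ and $\zeta(t)$ its reserve at the end of the slot. Then
$$\zeta(t)=\big(\zeta(t-1)+\delta(t)-c(t)\big)^+\in[0,\sigma].\tag{3}$$

(a) Let $[s,f]$ be a maximal interval in which the generator is on. Let $a$ be the slot in which it last shut down before $s$, or 0 if there is none. Then $\zeta(a)=0$. Let $\Delta$ be the total deposit in $(a,f]$.

In every slot the reserve rises by at most $\delta(t)$. In $[s,f]$, equation (3) holds without the positive part. Therefore
$$\sigma=\zeta(s)\le\Delta\qquad\text{and}\qquad 0\le\zeta(f)\le\Delta-\sum_{t=s}^fc(t).$$
The start-up and running costs of the interval are thus at most $2\Delta$. The intervals $(a,f]$ are disjoint, and the energy of each licensed item was paid separately.

(b) Regard generator $n$ as on whenever $y^*(t)\ge n$. This splits the start-up and running costs exactly among the generators. Every item of $\langle u^*\rangle$ belongs to a generator that is on in that item's slot.

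For a maximal on-interval $[s,f]$ of this schedule, (3) gives
$$\sum_{t=s}^f\delta(t)\le\zeta(f)-\zeta(s-1)+\sum_{t=s}^fc(t)\le\sigma+\sum_{t=s}^fc(t).$$
The right side is what the schedule pays for the interval. Apart from deposits, each item $(t,j)$ receives at most its energy cost $p(t)$. ∎

### 3.3 From Accounts to Problem PAUC

We call the combined algorithm Licensed Economic Dispatching (**LED**). Source 0 is the grid, and sources $1,\dots,K$ are the generator types.

> **Algorithm 1: LED, in slot $t$**
>
> 1. Set $\ell_0=\dots=\ell_K=0$. Perform step 1 of each generator account.
> 2. While $\sum_i\ell_i<e(t)$:
>    - Request $(t,\ell_i+1)$ from the grid account ($i=0$) and from every type $i$ with $\ell_i<N_iL_i$.
>    - Pay for all these items at the same rate until one is licensed.
>    - Increase $\ell_i$ by 1 for one source that has licensed its item.
> 3. Perform steps 3 and 4 of each generator account. Output the resulting commitments, $v(t)=\ell_0$, and $u_i(t)=\ell_i$.

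**Proposition 1.** *Given a $(\lambda,1)$-account for the tariff, LED is feasible and $(2K+1)\lambda$-competitive.*

*Proof.* The grid account is a $(\lambda,1)$-account, so each iteration ends. Every generated unit is licensed, so its generator is on. The schedule is therefore feasible.

Let $q_i$ denote the payments to source $i$, and let $Q$ be the total paid to the grid account. Each generator type receives at most $Q$. By (1) and Lemma 3(a), LED costs at most $(2K+1)Q$.

Fix an optimal schedule $(v^*,u^*,y^*)$. While payments are being made in slot $t$,
$$\sum_{i=0}^K\ell_i<e(t)\le v^*(t)+\sum_{i=1}^Ku_i^*(t).$$
Suppose that the current grid item is not in $\langle v^*\rangle$. Then $\ell_0\ge v^*(t)$, so $\ell_i<u_i^*(t)$ for some type $i$. That type is below capacity and is being paid for an item of $\langle u_i^*\rangle$. Hence
$$\bar q_0(\langle v^*\rangle)\le\sum_{i=1}^Kq_i(\langle u_i^*\rangle).$$
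By Lemma 3(b), the right side is at most the generator cost of the optimal schedule. Condition (2) for the grid account, with $Z=\langle v^*\rangle$, now gives $Q\le\lambda\,\mathrm{OPT}$. ∎

**Theorem 1.** *For every submodular tariff and every fleet with $K$ types, LED is $(2K+1)$-competitive. Moreover,*
$$\mathbf{PoU}_{\rm det}(K,0,1)=2K+1.$$
*For each $\beta\in[0,1]$, this value is approached with $B(v)=p_m\max_tv(t)$, binary demands, constant running costs, $p_i(t)=1$ and $p_e(t)=\beta$.*

*Proof.* The upper bound follows from Lemma 1 and Proposition 1.

For the lower bound, take a large integer $M$ and one unit-capacity generator of each type. Set
$$c_i=M^{K+1-i},\qquad\sigma_i=M^{K+1+i},\qquad p_m=M\sigma_K.$$
Note that $c_j+1\le\sigma_i/M$ for all $i$ and $j$.

Fix a deterministic algorithm and write $\mathrm{ALG}$ for its cost. Set $e(t)=1$ if all its generators were off in slot $t-1$, and $e(t)=0$ otherwise. Stop issuing demands once it serves a demand with all generators off, or once its cost reaches $Mp_m$. Before that time some generator is on in at least one of every two consecutive slots. So $T=2Mp_m+2$ slots suffice.

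A *round* runs from one demand to the slot before the next demand. It consists of some number $\tau$ of slots with a generator on, followed by one slot with all generators off. If $i$ is the highest type used in the round, the algorithm pays at least $\sigma_i+c_i\tau$. Assign this amount to type $i$. Let $H_i$ be the total assigned to type $i$, and let $H=\sum_iH_i$.

Consider an offline schedule that uses only type $j$. It pays at most $2\sigma_K$ for the first demand. For each round it pays $\min\{\sigma_j,c_j\tau\}+c_j+1$ to serve the following demand. In a round assigned to type $i$, the minimum is at most

- $\sigma_i/M$ if $j<i$;
- $c_i\tau/M$ if $j>i$;
- $(\sigma_i+c_i\tau)/2$ if $j=i$.

Therefore
$$\mathrm{OPT}\le H_j/2+2H/M+2\sigma_K\qquad(j=1,\dots,K).\tag{4}$$
There are at most $H/M+1$ demands, so using only the grid gives
$$\mathrm{OPT}\le p_m+H/M+1.\tag{5}$$

▷ **Case 1:** The algorithm serves a demand with all generators off. Then $\mathrm{ALG}\ge H+p_m$. Adding (5) to twice the sum of the inequalities (4) gives
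$$(2K+1)\,\mathrm{OPT}\le\Big(1+\frac{4K+1}{M}\Big)(H+p_m).$$

▷ **Case 2:** Its cost reaches $Mp_m$. Since also $\mathrm{ALG}\ge H$, inequality (5) gives $\mathrm{OPT}\le3\,\mathrm{ALG}/M$.

Letting $M\to\infty$ proves the theorem. ∎

## 4. Nested Tariff Case

We first show that maxima of sums rule out a constant ratio, even without start-up costs. We then construct accounts that match the lower bound.

### 4.1 A Lower Bound

**Proposition 2.** *Let $r,M\ge2$, $d\ge1$ and $0\le k\le d$ be integers, and let $\beta\in[0,1]$. Put*
$$\varepsilon=\Pr[\mathrm{Bin}(d,1/M)>k],\qquad\eta=\Pr[\mathrm{Bin}(d,1-1/r)\le k].$$
*There is a tariff of depth $d$ and size at most $(rM^r)^d$ under which every randomized algorithm has competitive ratio at least $1/(\beta+\varepsilon+\eta)$. The instances have binary demands, spot price $\beta$, and one unit-capacity generator with generation price 1 and no start-up or running cost.*

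*Proof.* We define a function $F_d$ and a random demand recursively. At depth 0 there is one slot, its demand is 1, and $F_0(v)=v$.

At depth $d$, take one block of consecutive slots for each nonempty string of length at most $r$ over $\{1,\dots,M\}$. Each block is a copy of the construction of depth $d-1$. Blocks of shorter strings come first. Define
$$F_d(v)=\max_{x\in\{1,\dots,M\}^r}\ \sum_{j=1}^rF_{d-1}\big(v\text{ restricted to block }x_1\cdots x_j\big).$$
This tariff has depth $d$ and size at most $(rM^r)^d$. So does $B=(1-\beta)M^dF_d$, which is the tariff we use.

To generate the demand, choose $x$ uniformly at random. The *active* blocks are $x_1\cdots x_{j-1}a$, for $1\le j\le r$ and $1\le a\le M$. Such a block is *on the path* if $a=x_j$. Each active block receives an independent random demand of depth $d-1$. All other blocks have zero demand.

There are always $D=(rM)^d$ demand slots. Each lies in one active block at each of the $d$ levels. Its *rank* is the number of these blocks that are on the path. In every outcome, the rank of a uniformly chosen demand slot has distribution $\mathrm{Bin}(d,1/M)$.

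*Online cost.* Choosing the sampled string in each maximum shows that
$$F_d(v)\ge\sum_{t\text{ of rank }d}v(t).$$
Given the demands up to and including a demand slot $t$, that slot has rank $d$ with probability $M^{-d}$. Indeed, suppose that its top-level block has a string of length $j$. The demands seen so far depend on $x$ only through $x_1,\dots,x_{j-1}$. The block is therefore on the path with probability $1/M$, independently of its inner randomness. Induction within the block gives the claim.

The decision $v(t)$ depends only on this history and on the algorithm's own randomness. Hence
$$\mathbb E[B(v)]\ge(1-\beta)\,\mathbb E\sum_{t:\,e(t)=1}v(t).$$
Adding the spot and generation costs shows that the expected online cost is at least $D$.

*Offline cost.* Import in the demand slots of rank at most $k$, and generate in the other demand slots. The spot and generation costs total at most $(\beta+\varepsilon)D$. We claim that the value of $F_d$ on this import profile is at most
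$$f(d,k)=\sum_{i=0}^k\binom di(r-1)^i=r^d\eta.$$
We prove this for all $k\ge-1$ by induction on $d$, with $f(d,-1)=0$. Depth 0 is immediate.

The prefixes of any string pass through at most $r$ active blocks. At most one of these is off the path, because all blocks after the first departure from $x$ are inactive. A block on the path contributes at most $f(d-1,k-1)$. An active block off the path contributes at most $f(d-1,k)$, which is no smaller. The total is at most
$$(r-1)f(d-1,k-1)+f(d-1,k)=f(d,k).$$

The tariff thus charges at most $M^dr^d\eta=\eta D$, and $\mathrm{OPT}\le(\beta+\varepsilon+\eta)D$ in every outcome. In some outcome the algorithm's expected cost is at least $D$. ∎

Adding duplicate generator types does not affect this proof, so the bound holds for every $K$.

### 4.2 An Account for a Maximum

By Proposition 1 and Lemmas 1 and 2, it remains to handle maxima. The account below guesses a budget for the maximum and doubles it when the payments prove it too small. Within one budget, it makes each term more expensive as that term is used.

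Let $b=\max_ib_i$, where $b_i$ is the set function of a tariff of some depth and has a $(\lambda,\rho_i)$-account. Fix $R\ge2$ and positive weights $\pi_i$ with $\sum_i\pi_i=1$. Put
$$\rho'=\max_i\ \rho_i\,\frac{5+\log_R(1/\pi_i)}{R}.$$

Call an item *free* if $b$ is 0 on its singleton. Free items are licensed immediately. By subadditivity, adding them to a set does not change its value, so we ignore them below. If all items are free, there is nothing more to do.

Otherwise let $b_{\min}$ be the least positive value of $b$ on a singleton. It exists because $b(\{(t,j)\})$ is nondecreasing in $j$ and there are finitely many slots. Choose $Y_0>0$ with
$$\max\{1,\,2\lambda R\rho'\}\,Y_0<b_{\min}.$$

> **Algorithm 2: An account for $\max_ib_i$**
>
> 1. Work in *epochs* $k=0,1,\dots$, with budgets $Y_k=2^kY_0$. Epoch $k$ ends when its payments total $8R\lambda Y_k$.
> 2. Within epoch $k$, each term $i$ goes through its own *phases* $h=0,1,\dots$. In phase $h$ it uses a fresh account for $\mu b_i$, where $\mu=\pi_iR^h$. The phase ends when this account has received $2\lambda\mu Y_k$.
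> 3. For the requested item, find the first term none of whose accounts in the current epoch has licensed it. Send the request and the payment to that term's current account. If there is no such term, license the item.

A phase or epoch may end while an item is being paid for. Step 3 then continues with the new accounts. Licenses issued by Algorithm 2 itself are permanent.

**Lemma 4.** *Algorithm 2 is a $(32R\lambda,\rho')$-account for $b$.*

*Proof.* We first prove two facts about an epoch with budget $Y$.

*The items licensed in the epoch have value at most $2\lambda R\rho'Y$.* If term $i$ reaches phase $h\ge1$, then it has completed phase $h-1$, so
$$2\lambda\pi_iR^{h-1}Y\le8R\lambda Y.$$
Since $R\ge2$, the term has at most $5+\log_R(1/\pi_i)$ phases. By (1), the items licensed by one phase account have $b_i$-value at most $2\lambda\rho_iY$. Every item licensed in the epoch was licensed in some phase of term $i$. Subadditivity therefore bounds the $b_i$-value of these items by $2\lambda R\rho'Y$. This holds for every $i$.

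*If the epoch is completed, then $b(Z)+\bar q(Z)\ge Y$ for every $Z$.* We may assume $b(Z)\le Y$. Let $a_i$ be the amount paid to term $i$ during the epoch for items outside $Z$. For a completed phase with multiplier $\mu$, condition (2) gives
$$2\lambda\mu Y\le\lambda(\mu Y+a_i),$$
and so $\mu Y\le a_i$.

Let $h$ be the last phase that term $i$ starts. The term receives at most
$$2\lambda\pi_iY(1+R+\dots+R^h)\le4\lambda\pi_iR^hY\le4\lambda(\pi_iY+Ra_i).$$
The last inequality is immediate for $h=0$. For $h\ge1$ it follows from the completed phase $h-1$. Summing over the terms gives
$$8R\lambda Y\le4\lambda Y+4R\lambda\sum_ia_i.$$
Hence $\bar q(Z)\ge\sum_ia_i\ge Y$.

We now verify (1) and (2) during epoch $k$.

▷ **Case 1:** $k=0$. The first fact gives $b(A)<b_{\min}$. So all licensed items are free, and (1) holds. If $Z$ contains an item that has received a positive payment, then $b(Z)\ge b_{\min}>Y_0\ge Q/(8R\lambda)$. Otherwise $\bar q(Z)=Q$. In both cases (2) holds.

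▷ **Case 2:** $k\ge1$. Epoch $k-1$ is completed, and $Y_0+\dots+Y_k\le4Y_{k-1}$. Therefore
$$8R\lambda Y_{k-1}\le Q\le32R\lambda Y_{k-1}.$$
The first fact and subadditivity give $b(A)\le8\lambda R\rho'Y_{k-1}\le\rho'Q$. The second fact gives $Q\le32R\lambda\,(b(Z)+\bar q(Z))$. ∎

**Theorem 2.** *Let the tariff have depth $d\ge1$ and size at most $S$, and put $x=2+(\log S)/d$. With the accounts above, for every fleet with $K$ types,*
$$\mathbf{CR}(\mathbf{LED})\le(2K+1)\Big(160+\frac{64x}{\log x}\Big)^d.$$

*Proof.* Fix $R\ge2$. We show by induction on $d$ that the tariff has an account with
$$\lambda=(32R)^d,\qquad\rho=R^{-d}\Big(5+\frac{\log_RS}{d}\Big)^d.\tag{6}$$

Consider one of the top-level maxima, and let its terms have sizes $S_i$. They have accounts by Lemma 1 if $d=1$, and by induction otherwise. Apply Lemma 4 with $\pi_i$ proportional to $S_i$, so that $1/\pi_i\le S/S_i$. The first parameter becomes $(32R)^d$. The second is at most
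$$\max_i\ R^{-d}\Big(5+\frac{\log_RS_i}{d-1}\Big)^{d-1}\Big(5+\log_R\frac S{S_i}\Big),$$
where the middle factor is absent when $d=1$. By the inequality of arithmetic and geometric means, this is at most the value of $\rho$ in (6). Lemma 2 combines the maxima and completes the induction.

Now take $R=5+2x/\log x$. Then $R\ge\sqrt x$, so $(\log_RS)/d\le2x/\log x$. Hence $\rho\le1$, and Proposition 1 gives the bound. ∎

### 4.3 The Price of Uncertainty

**Theorem 3.** *Fix $K$ and let $S$ be sufficiently large. Both $\mathbf{PoU}_{\rm det}(K,d,S)$ and $\mathbf{PoU}_{\rm ran}(K,d,S)$ are*

1. *$\Theta\big((\log S/\log\log S)^d\big)$ for each fixed $d\ge1$;*
2. *$\big(2+(\log S)/d\big)^{\Theta(d)}$ for $1\le d\le\log S$;*
3. *$S^{\Theta(1)}$ for $d\ge\log S$.*

*The constants in part 1 depend on $K$ and $d$. Those in parts 2 and 3 depend only on $K$.*

*Proof.* Theorem 2 gives the upper bounds in parts 1 and 2. For part 3, let $B'$ be the sum of all the submodular charges in the description of $B$. Then $B'$ is submodular and $B\le B'\le SB$. Running LED for $B'$ is therefore $(2K+1)S$-competitive for $B$.

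For the lower bounds, we apply Proposition 2 with $\beta=0$.

▷ **Fixed depth.** Take $k=0$ and $M=r^d$. Then $\varepsilon\le d/r^d$ and $\eta=r^{-d}$, so the ratio is at least $r^d/(d+1)$. The size is at most $r^{d(1+dr)}$. The largest $r$ for which this is at most $S$ is $\Theta(\log S/\log\log S)$.

▷ **Depth at most $(\log S)/165$.** Let $r$ be the largest integer with $(r+1)\log r\le(\log S)/d$. Then $r\ge32$, and maximality gives $2+(\log S)/d\le r^2$. Take $M=r$ and $k=\lfloor d/2\rfloor$. The size is at most $S$, and
$$\varepsilon,\ \eta\le\Pr[\mathrm{Bin}(d,1/r)\ge d/2]\le2^dr^{-d/2}.$$
The ratio is therefore at least
$$(\sqrt r/4)^d\ge r^{d/10}\ge\big(2+(\log S)/d\big)^{d/20}.$$

▷ **Larger depth.** Use the preceding construction with depth $\lfloor(\log S)/165\rfloor$ and $r=32$. The ratio is $S^{\Omega(1)}$, which proves part 3. It also completes part 2, because $(2+(\log S)/d)^d=S^{O(1)}$ when $(\log S)/165<d\le\log S$. ∎

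**Remark.** (i) The hard tariffs are convex and use only sums and maxima of imports, the two operations in the tariff of [1]. (ii) With spot price $\beta>0$, Proposition 2 gives at least half the minimum of $1/\beta$ and each lower bound above. This cap is necessary for those instances, since always generating is $1/\beta$-competitive on them.

### 4.4 Averaged Demand Charges

The loss at depth 1 already occurs for a familiar tariff. Divide the horizon into $m$ metering intervals $W_1,\dots,W_m$ of $w$ slots each, and let
$$B(v)=p_m\max_{i}\frac1w\sum_{t\in W_i}v(t).$$
The case $w=1$ is the tariff of [1].

**Theorem 4.** *Fix $K$, let $m\ge16$, and allow time-varying generation prices. In the worst case over fleets and $p_m$, the optimal deterministic and randomized ratios for this tariff are both $\Theta(\min\{w,\log m/\log\log m\})$.*

*Proof.* The tariff has depth 1 and size $m$, so Theorem 2 gives $O(\log m/\log\log m)$. Also $B(v)\le p_m\max_tv(t)\le wB(v)$, so Theorem 1 gives $O(w)$.

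For the lower bound, let $r$ be the largest integer with $r\le w$ and $r^r\le m$. Set $p_m=w$, and let spot prices, start-up costs and running costs be zero. In the $j$-th slot of each interval, for $j\le r$, the generation price is $r^{j-1}/m$.

Each interval has demand 1 in its first $J$ slots and 0 afterwards. The values $J\in\{1,\dots,r\}$ are independent across intervals, with $\Pr[J\ge j]=r^{-(j-1)}$.

Importing only in the last demand slot of each interval gives a bill of 1. Its expected generation cost is $\sum_{j<r}r^{-j}r^{j-1}\le1$. Hence $\mathbb E[\mathrm{OPT}]\le2$.

Fix a deterministic algorithm, and call an interval *heavy* if the algorithm imports at least $r/2$ in it. Condition on the history before some interval. Let $v_j$ be the import in its $j$-th slot when $J\ge j$.

- If $\sum_{j\le r}v_j<r/2$, the expected generation cost in the interval is at least $\sum_{j\le r}(1-v_j)/m\ge r/(2m)$.
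- Otherwise the interval is heavy with probability at least $r^{-(r-1)}\ge1/m$.

Assign to each interval its generation cost, and assign an additional $r/2$ to the first heavy interval. The total assigned is at most the online cost. Given that no earlier interval is heavy, an interval is assigned at least $r/(2m)$ in expectation.

Let $P$ be the probability that some interval is heavy. The expected online cost is then at least $(1-P)r/2$. It is also at least $Pr/2$, and hence at least $r/4$. Averaging over an algorithm's randomness gives a ratio of at least $r/8$ for randomized algorithms too. ∎

## 5. Related Work

The closest results are those of Zhang et al. [1] and Lu et al. [2]. The latter obtain the optimal deterministic ratio $3-2\alpha$ for identical generators, where $\alpha$ is a price ratio. Their model includes co-generation, which ours does not, and has no peak charge. Later work studies predictions for unit commitment [3], untrusted advice for peak-aware dispatch [4], peak minimization with storage [5], and peak-aware procurement [6].

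For data centers with $K$ server types, Albers and Quedenfeld prove a tight deterministic ratio of $2K$ with constant operating costs [7], and an upper bound of $2K+1$ with load-dependent costs [8]. The separation of scales in the lower bound of Theorem 1 follows [7].

Paying all sources at the same rate is the greedy covering principle of Koufogiannakis and Young [9]. Lemma 1 is the standard tight-set argument, used for example by Iwata and Nagano [10]. The generator reserve is a form of the break-even rule [11], and a similar accumulator appears in [2]. Theorem 1 combines these ideas to settle the joint problem. Rent-or-buy and selection problems with submodular costs, without commitment decisions, are studied by Wang and Wong [12] and by Elmachtoub and Levi [13].

Online covering and load balancing with general and composed norms are studied in [14, 15, 16]. In particular, [15] composes budgeted algorithms for nested symmetric norms and loses a polylogarithmic factor at each level. Lemma 4 is in the same spirit. It applies to arbitrary overlapping submodular charges, is deterministic, and gives the exact order of the loss at every fixed depth for our problem.

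Recursive sum–max constructions give lower bounds for load balancing in [17], and Qiu [18] uses iterated norms to amplify martingale constants. Proposition 2 uses this kind of recursion in a setting where every demand can be served locally at one fixed price. Its threshold on the rank makes the offline bill and the offline generation cost small at the same time.

## 6. Conclusion and Future Work

We determined the worst-case price of uncertainty for fast-responding microgrids with start-up costs. With $K$ generator types and submodular tariffs, its deterministic value is exactly $2K+1$. For a fixed number of types and a fixed depth, each level of maxima multiplies it by $\Theta(\log S/\log\log S)$, even with randomization. At logarithmic depth it is polynomial in the size of the tariff.

We have not determined the exact randomized ratio with start-up costs and one peak charge, or the exact exponent at unbounded depth. Extending the accounts to ramping limits and storage, and evaluating LED on demand traces, are further directions.
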